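\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\sgn}{sgn}

\title{Fair Division with Soft Conflicts:\\ An Additive Error Independent of the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents with additive valuations over indivisible goods, together with a conflict graph $G$ on the goods with edge set $E$. An edge is violated if one agent receives both of its endpoints. Yoneda and Yoneda (2026) showed that, for constant $n\ge3$, some allocation is envy-free up to one good (EF1) and has at most $|E|/n+O(|E|^{1-1/(2n-2)})$ violations. They conjectured that $|E|/n$ is always attainable.

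We remove the dependence of the error term on the graph. For every $n\ge2$, we compute in deterministic polynomial time a balanced EF1 allocation with at most
\[
\frac{|E|}{n}-\frac{r}{128n^2}+O(n^{12})
\]
violations, where $r$ is the rank of the adjacency matrix of $G$ and the hidden constant is absolute. This proves the conjecture for all graphs with $r\ge Cn^{14}$, for an absolute constant $C$, and reduces it to finitely many graphs for each $n$. For constant $n$, a simpler version achieves $|E|/n+O(1)$ violations with a linear number of arithmetic operations. The proof combines a small reserve of goods, which turns bounded envy into exact EF1, with a rounding procedure that produces a better starting point whenever it gets stuck.
\end{abstract}

\section{Introduction}

When goods are shared among agents, there are often pairs of goods that one would like to keep apart. Two students who do not get along should preferably be in different classes, and two overlapping shifts should preferably go to different workers. Every student and every shift must still be assigned, and the result should be fair. A standard fairness requirement is \emph{envy-freeness up to one good (EF1)} \cite{LMMS04,Bud11}: any envy toward a bundle can be removed by deleting one good from it.

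Yoneda and Yoneda \cite{YY26} formalized this problem as \emph{fair division with soft conflicts}. There are $n$ agents with additive valuations, $m$ goods, and a graph $G$ on the goods with edge set $E$. The task is to allocate all goods so that the allocation is EF1 and few edges are \emph{violated}, that is, contained in one bundle.

\paragraph{The baseline.}
A uniformly random allocation violates $|E|/n$ edges on average, and on a star EF1 can force this many violations. The following is known from \cite{YY26}.
\begin{enumerate}
\item The bound $|E|/n$ is attainable for identical valuations, and for two agents.
\item For general additive valuations and constant $n\ge3$, a balanced EF1 allocation with at most $|E|/n+O(|E|^{1-1/(2n-2)})$ violations can be found in linear time.
\end{enumerate}
To our knowledge, the second bound is the best one known in its setting. The same paper conjectures that $|E|/n$ is always attainable. We refer to this as the \emph{$|E|/n$ conjecture}.

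\paragraph{Our contributions.}
All results below are for general nonnegative additive valuations and $n\ge2$ agents. The algorithms are deterministic and return balanced EF1 allocations. Let $r$ be the rank over $\R$ of the adjacency matrix of $G$.
\begin{enumerate}
\item \textbf{An error independent of the graph.} We achieve at most $|E|/n-r/(128n^2)+O(n^{12})$ violations, in time polynomial in the input size (Theorem~\ref{thm:main}). Here $n$ is part of the input. For constant $n$, we achieve $|E|/n+O(1)$ with $O(m+|E|)$ unit-cost arithmetic operations (Theorem~\ref{thm:linear}); the additive term of this faster version is $2^{O(n^3)}$.

\item \textbf{The exact bound for graphs of large rank.} There is an absolute constant $C$ such that the $|E|/n$ conjecture holds whenever $r\ge Cn^{14}$. This covers every graph of maximum degree $\Delta$ with at least $Cn^{14}\Delta^2$ edges, and every graph with at least $2^{Cn^{14}}$ distinct neighborhoods (Corollary~\ref{cor:exact}). For each $n$, it then suffices to prove the conjecture for finitely many graphs (Corollary~\ref{cor:finite}). We do not settle those remaining cases.

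\item \textbf{Weighted conflicts.} For conflict weights in $[0,1]$, we exceed a $1/n$ fraction of the total weight by at most $O(n^{12}+n^{10}\log m)$ (Theorem~\ref{thm:weighted}). For constant $n\ge3$, the error in \cite{YY26} is $O(\Delta m^{1-1/(n-1)})$, where $\Delta$ is the maximum weighted degree.
\end{enumerate}

In outline, we put aside $O(n^3)$ goods and show that they can repair a bounded amount of envy. The other goods are divided by rounding a fractional allocation, along directions that preserve the valuations and barely increase the number of violations. Such a direction may fail to exist. Our key lemma shows that a failure yields a fractional allocation that is almost envy-free and has substantially \emph{fewer} violations than the baseline. We restart from that allocation, and its advantage pays for a less careful rounding.

\paragraph{Positioning of our research and related works.}
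Three lines of work are relevant.
\begin{enumerate}
\item Most research on conflicts forbids violations altogether \cite{CKM23,HH22}; see \cite{EGI26,MS26,Hav26} for recent results. A complete EF1 allocation may then fail to exist. For soft conflicts, the closest work is \cite{YY26}. From it we take the observation that the rounds of Biswas and Barman \cite{BB18} can be chosen adaptively. In \cite{YY26} these rounds distribute all goods, whereas we use them only for the reserve.

\item Manurangsi and Suksompong \cite{MS22} set aside the most valuable goods and apply discrepancy bounds to the rest, obtaining envy-freeness up to several goods for groups. Dupr\'e la Tour and Igarashi \cite{DI26} observe that, when envy-cycle elimination completes an arbitrary partial allocation, only unchanged bundles can obstruct EF1. Our reserve is related to both ideas, but it must also keep the bundle sizes equal.

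\item Our rounding uses the linear-algebraic steps of Beck and Fiala \cite{BF81}, the concavity argument of pipage rounding \cite{AS04}, and recursive splitting as in \cite{DS03}. Ramsey's theorem was used to find nonpositive eigenvalues of graphs in \cite{CFJK13}. The reweighting inside our key lemma is a variant of the leverage-score reweighting of Cohen et al.\ \cite{CLM15}, in the ridge form of \cite{CMM17}. Without fairness, improving on the random cut is a classical topic in the study of Max-Cut \cite{Edw73}.
\end{enumerate}

\section{Preliminaries}

\paragraph{Fair division of indivisible goods.}
Let $N=\{1,\dots,n\}$ with $n\ge2$ be the agents and let $M$ be the set of $m$ goods. Agent $i$ has a vector $v_i\in\R_{\ge0}^M$ and values $X\subseteq M$ at $v_i(X)=\sum_{g\in X}v_i(g)$. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of $M$ into possibly empty \emph{bundles}. A \emph{partial allocation} is such a partition of a subset of $M$. An allocation is \emph{balanced} if any two bundle sizes differ by at most one.

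\begin{definition}[EF1]
An allocation is EF1 if, for all $i,j\in N$ with $A_j\neq\emptyset$, there is $g\in A_j$ with $v_i(A_i)\ge v_i(A_j)-v_i(g)$.
\end{definition}

\paragraph{Conflicts.}
We describe conflicts by a symmetric matrix $W\in[0,1]^{M\times M}$ with zero diagonal, and write $W_g$ for the column of good $g$. Let $\one_X$ be the indicator vector of $X$, let $\one=\one_M$, and put
\[
q(x)=\tfrac12x^\top Wx,\qquad w(X)=q(\one_X),\qquad r=\rank W.
\]
The \emph{cost} of an allocation is $\sum_jw(A_j)$. In the \emph{unweighted} case, $W$ is the adjacency matrix of a simple graph $G=(M,E)$. Then $w(M)=|E|$ and the cost is the number of violations.

\paragraph{Notation.}
A \emph{vector on $X$} is a vector in $\R^M$ that vanishes outside $X$. We write $e_g$ for a unit vector, $\|\cdot\|$ for the Euclidean norm, and $\succeq$ for the positive semidefinite order. Logarithms have base $2$. Hidden constants are absolute unless $n$ is declared constant. Claims of polynomial time refer to rational inputs written in binary. Throughout, we use the parameters
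\[
d=16n^3,\qquad \kappa=128n^2d^2=2^{15}n^8 .
\]

\section{Basic Facts}

We record two facts about the rank in the unweighted case. The first shows that, for fixed $n$, a saving linear in $r$ is the most that can be guaranteed.

\begin{proposition}
If $G$ is a complete graph with $m\ge2$ vertices, then every allocation has at least $|E|/n-r/2$ violations.
\end{proposition}

\begin{proof}
Here $r=m$. By convexity, $\sum_j\binom{|A_j|}{2}\ge m^2/(2n)-m/2\ge|E|/n-m/2$.
\end{proof}

The second gives combinatorial conditions under which the rank is large.

\begin{proposition}\label{prop:rank}
The graph $G$ has at most $2^r$ distinct neighborhoods. If its maximum degree is $\Delta$, then $2|E|\le r\Delta^2$.
\end{proposition}

\begin{proof}
Fix $r$ columns that span the column space of $W$. Each row is determined by its entries in these columns, which proves the first claim. Each nonzero row has a $1$ in one of these columns. Hence at most $r\Delta$ vertices are non-isolated, and the degree sum is at most $r\Delta^2$.
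\end{proof}

\section{Restoring EF1 with a Reserve}

In this section, we show that $O(n^3)$ goods suffice to turn bounded envy into EF1 while keeping the allocation balanced. Conflicts play no role here.

\subsection{The Rounds of Biswas and Barman}

Take a partial allocation, not necessarily EF1. Its \emph{envy graph} has an arc from $i$ to $i'$ if $i$ strictly prefers the bundle of $i'$ to her own. By rotating bundles along cycles, one can make this graph acyclic in polynomial time without lowering any agent's value for her own bundle \cite{LMMS04}. Following \cite{BB18}, a \emph{round} consists of two steps.
\begin{enumerate}
\item Make the envy graph acyclic in this way. Order the agents so that everyone precedes the agents she envies.
\item Give one new good to each agent, so that each agent values her new good at least as much as the new good of any later agent.
\end{enumerate}
In an \emph{ordinary round}, we fix $n$ goods and let the agents pick their favorites in order.

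We number the bundles, and a bundle keeps its number when it grows or changes hands. Let $\eta(i,j)$ be the value of bundle $j$ to agent $i$, minus the value to $i$ of the bundle she currently holds. The pair $(i,j)$ is \emph{settled} if $\eta(i,j)\le0$, or if $\eta(i,j)\le v_i(g)$ for some $g$ in bundle $j$. Thus EF1 means that all pairs are settled.

\begin{lemma}[cf.\ \cite{BB18}]\label{lem:settled}
A settled pair remains settled during a round. If $\eta(i,j)>0$ at the start of a step, then that step does not increase $\eta(i,j)$.
\end{lemma}

\begin{proof}
Step 1 never increases $\eta(i,j)$. If $\eta(i,j)>0$ at the start of Step 2, then $i$ precedes the holder of bundle $j$, so $\eta(i,j)$ does not increase. If $\eta(i,j)\le0$ at that time, then afterwards $\eta(i,j)\le v_i(g)$, where $g$ is the good added to bundle $j$.
\end{proof}

In particular, ordinary rounds starting from empty bundles produce a balanced EF1 allocation. Here and below, the last round is padded with worthless dummy goods, which are then deleted. If $m<d$, this allocation has cost at most $d^2=O(n^6)$, and $r<d$. It therefore satisfies all the bounds in our theorems, and \emph{from now on we assume $m\ge d$}.

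\subsection{The Reserve}

For $i=1,\dots,n$ in turn, remove from the remaining goods a set $H_i$ of $7n^2$ goods that agent $i$ values most, and then a set $L_i$ of $7n^2$ goods that she values least. Finally, remove $m\bmod n$ arbitrary goods. The set $T$ of removed goods is the \emph{reserve}. Let $U=M\setminus T$. Then $|U|$ is a positive multiple of $n$, and
\begin{equation}\label{eq:T}
|T|+n+1\le14n^3+2n<d .
\end{equation}
Define $\rho_i=\max_{g\in U}v_i(g)-\min_{g\in U}v_i(g)$. By construction,
\begin{equation}\label{eq:gap}
v_i(g)-v_i(g')\ge\rho_i\qquad\text{for all }g\in H_i,\ g'\in L_i .
\end{equation}

\begin{lemma}\label{lem:repair}
Let $(U_1,\dots,U_n)$ be a partition of $U$ into sets of equal size such that $v_i(U_j)-v_i(U_i)\le7n\rho_i$ for all $i,j$. By adding the goods of $T$ to these sets and permuting the bundles, we can obtain a balanced EF1 allocation in polynomial time.
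\end{lemma}

\begin{proof}
For each agent $i$, we play $7n$ rounds of the following kind. Each agent before $i$ takes her favorite remaining good in $H_i\cup L_i$. Agent $i$ takes her favorite remaining good in $H_i$. Each agent after $i$ takes her favorite remaining good in $L_i$. These rounds use $7n^2$ goods in total, so neither $H_i$ nor $L_i$ is ever empty when someone has to pick. The condition of Step 2 holds, using \eqref{eq:gap} for agent $i$.

Suppose that $(i,j)$ is unsettled after the rounds for $i$. By Lemma~\ref{lem:settled}, $\eta(i,j)$ has been positive at all times so far, and has never increased. In each round for $i$, the holder of bundle $j$ thus came after $i$ and took a good from $L_i$. By \eqref{eq:gap}, each such round lowered $\eta(i,j)$ by at least $\rho_i$. Its initial value was at most $7n\rho_i$, so now $\eta(i,j)\le0$, a contradiction.

Hence all pairs are settled once every agent has had her rounds. We distribute the rest of $T$ by ordinary rounds, which keep all pairs settled. Every round adds one good to each bundle, and only the last round contains dummy goods, so the result is balanced.
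\end{proof}

\section{General Additive Valuations}

It remains to divide $U$ at low cost and with bounded envy. We have no control over where Lemma~\ref{lem:repair} puts a reserved good, so we must also spread the neighbors of each reserved good evenly.

\subsection{The Strategy: Rounding with Restarts}

\paragraph{Neutral directions.}
The \emph{constraint vectors} are $\one$, the valuations $v_1,\dots,v_n$, and the columns $W_t$ for $t\in T$. By \eqref{eq:T}, there are fewer than $d$ of them. A vector on $U$ is \emph{neutral} if it is orthogonal to all constraint vectors. A \emph{free direction} is a nonzero neutral vector $h$ with $h^\top Wh\le0$. Rounding along a free direction will cost nothing. We call an integer $K\ge2$ a \emph{threshold} if every set of $K$ goods in $U$ has a free direction on it.

\begin{lemma}\label{lem:threshold}
The number $r+d$ is a threshold. In the unweighted case, $4^d$ is also a threshold.
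\end{lemma}

\begin{proof}
Being neutral and satisfying $Wh=0$ amounts to fewer than $r+d$ linear equations. They have a nonzero solution on any $r+d$ goods.

By the Erd\H{o}s--Szekeres bound \cite{ES35}, any $4^d$ vertices of a graph contain a clique or an independent set of size $d$. Take a nonzero neutral vector $h$ on this set. For an independent set, $h^\top Wh=0$. For a clique, $h^\top Wh=(\one\cdot h)^2-\|h\|^2<0$.
\end{proof}

Free directions alone already give an error that depends only on $n$, but this error is exponential. To make it polynomial, we allow a non-uniform starting point.

\paragraph{Tilts.}
A \emph{tilt} is a vector $z$ on $U$ with entries in $[-1,1]$ such that $\one\cdot z=0$ and $|v_1\cdot z|\le\rho_1$. It describes a deviation from the uniform fractional allocation to which agent $1$ is nearly indifferent. As in cut-and-choose, every other agent will choose between the directions $z$ and $-z$. The \emph{gain} of a tilt is
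\[
\gain(z)=-\frac{z^\top Wz}{2n^2}-\frac1n\sum_{t\in T}|W_t\cdot z| .
\]
The first term accounts for the saving inside $U$, and the second for the possible harm to the reserved goods. The zero vector is a tilt of gain $0$, and every tilt has gain at most $m^2$.

\subsection{Key Idea: A Direction or a Better Tilt}

The following lemma is the core of the argument. Suppose that a quadratic form with nonpositive diagonal is uniformly positive on a subspace of small codimension. Then it takes a very negative value on the unit cube.

\begin{lemma}\label{lem:dichotomy}
Let $k\ge8d$ and $\mu>0$. Let $B$ be a symmetric $k\times k$ matrix with nonpositive diagonal, and let $Q$ be a $k\times d$ matrix. In polynomial time, we can find one of the following:
\begin{enumerate}
\item[(a)] a vector $u\ne0$ with $Q^\top u=0$ and $u^\top Bu\le\mu\|u\|^2$;
\item[(b)] a vector $\alpha\in[-1,1]^k$ with $\alpha^\top B\alpha\le-\mu k^2/(64d^2)$ and $\|\alpha\|_1\le k/(4\sqrt d)$.
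\end{enumerate}
\end{lemma}

\begin{proof}
Dividing $B$ by $\mu$, we may assume $\mu=1$. If $B-I$ is not positive definite on $\ker Q^\top$, symmetric Gaussian elimination gives a vector as in (a). So assume that it is positive definite there.

Choose a basis of $\ker Q^\top$, followed by a basis of its orthogonal complement. In this basis, the form $B-I$ has blocks $C_{11},C_{12},C_{21},C_{22}$ with $C_{11}$ positive definite. The form $QQ^\top$ vanishes except for a positive definite lower right block $\Gamma$. By the Schur complement criterion, $B-I+\lambda^2QQ^\top\succeq0$ as soon as $\lambda^2\Gamma\succeq C_{21}C_{11}^{-1}C_{12}-C_{22}$. This holds for an integer $\lambda$ with polynomially many bits, which we find by doubling. Replacing $Q$ by $\lambda Q$, we have
\begin{equation}\label{eq:psd}
B-I+QQ^\top\succeq0 .
\end{equation}

\emph{Reweighting.} For a diagonal matrix $D$ with diagonal entries in $(0,1]$, put $R=DQ$ and
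\[
P=R(I+R^\top R)^{-1}R^\top=I-(I+RR^\top)^{-1}.
\]
Then $0\preceq P\preceq I$ and $\rank P\le d$, so $\tr P\le d$. Also, $(I-P)RR^\top=P$. Let $\delta=16d/k$. Starting from $D=I$, as long as some index $i$ has $P_{ii}>\delta$, we halve $D_{ii}$.

To analyze this process, let $R_i\in\R^d$ be the $i$-th row of $R$, viewed as a column vector. The Sherman--Morrison formula gives
\[
P_{ii}=\frac{s_i}{1+s_i},\qquad\text{where}\quad s_i=R_i^\top\Bigl(I+\sum_{j\ne i}R_jR_j^\top\Bigr)^{-1}R_i .
\]
Halving $D_{ii}$ divides $s_i$ by $4$ and does not decrease any other $s_j$. Consequently, an index that has been halved satisfies $P_{ii}>\delta/4$ from then on. Since $\tr P\le d$, at most $4d/\delta=k/4$ indices are ever halved. Each halving also multiplies $\det(I+R^\top R)$ by $(1+s_i/4)/(1+s_i)=1-\frac34P_{ii}<1-\frac34\delta$. This determinant is always at least $1$, so the process stops after polynomially many steps. At the end,
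\[
P_{ii}\le\delta\ \text{ for all }i,\qquad \tr D^2\ge3k/4 .
\]

\emph{Extracting $\alpha$.} By \eqref{eq:psd}, the matrix $DBD-D^2+RR^\top$ is positive semidefinite, and so is $I-P$. The trace of their product is therefore nonnegative:
\[
0\le\tr(DBD)-\tr(PDBD)-\tr D^2+\tr(PD^2)+\tr P .
\]
We have $\tr(DBD)\le0$ and $\tr(PD^2)\le\tr P\le d$. Hence $\tr(PDBD)\le-3k/4+2d\le-k/2$.

A Cholesky decomposition writes $P$ as a sum of at most $d$ matrices of the form $yy^\top$. One of them satisfies $y^\top DBDy\le-k/(2d)$. Since $yy^\top\preceq P\preceq I$, we have $\|y\|_\infty\le\sqrt\delta$ and $\|y\|\le1$. Set $\alpha=\tau Dy/\sqrt\delta$ with $1/\sqrt2\le\tau\le1$. The vector $y$ is a rational vector times the square root of a rational number, so we can choose $\tau$ to make $\alpha$ rational and of polynomial size. Then $\alpha\in[-1,1]^k$, and
\[
\alpha^\top B\alpha\le-\frac{k}{4d\delta}=-\frac{k^2}{64d^2},\qquad
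\|\alpha\|_1\le\sqrt{k}\,\|\alpha\|\le\sqrt{k/\delta}=\frac{k}{4\sqrt d}. \qedhere
\]
\end{proof}

We apply this lemma to pairs of goods that are consecutive in the ranking of agent $1$. For $\sigma\ge0$, define
\[
\mu(k,\sigma)=\kappa\Bigl(\frac nk+\frac{2\sigma}{k^2}\Bigr).
\]

\begin{lemma}\label{lem:step}
Let $k\ge8d$ and $\sigma\ge0$. Given $2k$ goods of $U$, we can find in polynomial time either a nonzero neutral vector $h$ on these goods with $h^\top Wh\le\mu(k,\sigma)\|h\|^2$, or a tilt of gain at least $2\sigma+1$.
\end{lemma}

\begin{proof}
Order the goods so that $v_1(g_1)\ge\dots\ge v_1(g_{2k})$. Let $Z$ be the matrix with columns $e_{g_{2i-1}}-e_{g_{2i}}$ for $i=1,\dots,k$. The matrix $B=Z^\top WZ$ has diagonal entries $-2W_{g_{2i-1},g_{2i}}\le0$. Let the columns of $Q$ be the images of the constraint vectors under $Z^\top$, padded with zero columns. Apply Lemma~\ref{lem:dichotomy} with $\mu=\mu(k,\sigma)$.

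In case (a), $h=Zu$ is nonzero and neutral, and $h^\top Wh\le\mu\|u\|^2\le\mu\|h\|^2$.

In case (b), let $z=Z\alpha$. Its entries lie in $[-1,1]$ and sum to zero. Moreover,
\[
|v_1\cdot z|\le\sum_{i=1}^k\bigl(v_1(g_{2i-1})-v_1(g_{2i})\bigr)\le\rho_1,
\]
so $z$ is a tilt. The entries of $W$ lie in $[0,1]$, so $|W_t\cdot z|\le\|\alpha\|_1$ for each $t\in T$. Using $|T|\le d=16n^3$, we obtain
\[
\gain(z)\ge\frac{\mu k^2}{\kappa}-\frac dn\cdot\frac{k}{4\sqrt d}=nk+2\sigma-k\sqrt n\ge2\sigma+1. \qedhere
\]
\end{proof}

\subsection{Rounding for Two Groups}

Fix a threshold $K$ and a power of two $k_0\ge8n\kappa$. We round a vector $p$ on a set $X\subseteq U$, whose entries lie in $[0,1]$ and have an integer sum. The objective is $f(x)=q(x-c)$ for a given vector $c$. For the current point $x$, let
\[
F=\{g:0<x_g<1\},\qquad \phi(x)=\sum_gx_g(1-x_g),
\]
so that $0\le\phi(x)\le|F|/4$.

\paragraph{Moves.}
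Let $\mu\ge0$, and let $h\neq0$ be a vector on $F$ with $h^\top Wh\le\mu\|h\|^2$. The points $x+\theta h$ in the unit cube form a segment containing $x$. The operation $\textsc{Move}(h,\mu)$ replaces $x$ by an endpoint of this segment at which $f+\frac\mu2\phi$ is smallest. As a function of $\theta$, this expression is quadratic with leading coefficient $\frac12h^\top Wh-\frac\mu2\|h\|^2\le0$, so it is concave. Thus a move does not increase $f+\frac\mu2\phi$, and it removes at least one good from $F$.

The procedure \textsc{Round} (Algorithm~\ref{alg:round}) performs moves in four stages.

\begin{algorithm}[htbp]
\caption{$\textsc{Round}(X,p,c,\sigma)$}\label{alg:round}
\begin{algorithmic}[1]
\State $x\gets p$
\While{$|F|\ge K$}\Comment{Stage 1}
  \State find a free direction $h$ on $K$ goods of $F$; $\textsc{Move}(h,0)$
\EndWhile
\While{$|F|\ge2k_0$}\Comment{Stage 2}
  \State $k\gets$ the power of two with $2k\le|F|<4k$
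  \State apply Lemma~\ref{lem:step} to $2k$ goods of $F$
  \State if it gives a tilt, \textbf{return} that tilt; if it gives a direction $h$, $\textsc{Move}(h,\mu(k,\sigma))$
\EndWhile
\While{$|F|\ge n+2$}\Comment{Stage 3}
  \State find $h\ne0$ on $n+2$ goods of $F$, orthogonal to $\one,v_1,\dots,v_n$; $\textsc{Move}(h,n+1)$
\EndWhile
\While{$F\ne\emptyset$}\Comment{Stage 4}
  \State choose distinct $g,g'\in F$; $\textsc{Move}(e_g-e_{g'},0)$
\EndWhile
\State \textbf{return} $Y=\{g:x_g=1\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Let $\sigma\ge0$ and $\Lambda=n\kappa\log K+nk_0$. \textsc{Round} returns either a tilt of gain at least $2\sigma+1$, or a set $Y\subseteq X$ with $|Y|=\one\cdot p$ such that
\begin{enumerate}
\item[(i)] $|v_i\cdot(\one_Y-p)|\le n\rho_i$ for all $i\in N$;
\item[(ii)] $|W_t\cdot(\one_Y-p)|\le2k_0$ for all $t\in T$;
\item[(iii)] $f(\one_Y)\le f(p)+\sigma/(4n)+\Lambda$.
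\end{enumerate}
\end{lemma}

\begin{proof}
First, we check that all moves are valid. In Stage 2 we have $k\ge k_0\ge8d$, so Lemma~\ref{lem:step} applies. In Stage 3, the submatrix of $W$ on $n+2$ goods is nonnegative with row sums at most $n+1$, so $h^\top Wh\le(n+1)\|h\|^2$. Every move preserves the integer $\one\cdot x$. Hence $|F|\neq1$ in Stage 4, and the direction used there has $h^\top Wh=-2W_{g,g'}\le0$. Suppose now that a set $Y$ is returned. Then $|Y|=\one\cdot p$.

Stages 1--3 preserve $v_i\cdot x$. Stage 4 changes at most $n+1$ coordinates, each by at most $1$, and the changes sum to zero. Subtracting from $v_i$ the midpoint of its range on $U$, we see that $v_i\cdot x$ changes by at most $(n+1)\rho_i/2\le n\rho_i$. This proves (i). Stages 1 and 2 preserve $W_t\cdot x$, and fewer than $2k_0$ coordinates change afterwards. This proves (ii).

Finally, Stages 1 and 4 do not increase $f$. In Stage 2, the moves with a given value of $k$ are consecutive, and $\phi<k$ before the first of them. Together they increase $f$ by at most
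\[
\frac{\mu(k,\sigma)}{2}\cdot k=\frac{n\kappa}{2}+\frac{\kappa\sigma}{k}.
\]
The values of $k$ are powers of two with $k_0\le k<K/2$. So Stage 2 increases $f$ by at most $n\kappa\log K+2\kappa\sigma/k_0\le n\kappa\log K+\sigma/(4n)$. Stage 3 starts with $\phi\le k_0/2$ and increases $f$ by at most $(n+1)k_0/4\le nk_0$. This proves (iii).
\end{proof}

\subsection{The Algorithm}

The algorithm maintains a tilt $z$ and an integer $\sigma$ with $0\le\sigma\le\gain(z)$.

\paragraph{The first split.}
Put each agent $i\ge2$ into $N_+$ if $v_i\cdot z\ge0$, and into $N_-$ otherwise. Put agent $1$ into $N_-$ if that set is empty, and into $N_+$ otherwise. Both groups are then nonempty.

\paragraph{Recursive splitting.}
We build a binary tree whose nodes are pairs $(J,X)$ of a set of agents and a set of goods, with $|X|=|J|\cdot|U|/n$. The root is $(N,U)$. At a node with $s=|J|\ge2$, we split $J$ into $J_1$ and $J_2$, of sizes $a$ and $b$, and set $c=\frac as\one_X$.
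\begin{itemize}
\item At the root, $(J_1,J_2)=(N_+,N_-)$ and $p=c+\frac{\min(a,b)}{n}z$.
\item At every other node, $|a-b|\le1$ and $p=c$.
\end{itemize}
In both cases, the entries of $p$ lie in $[0,1]$ and sum to the integer $a|U|/n$. We call $\textsc{Round}(X,p,c,\sigma)$. If it returns a set $Y$, the children of the node are $(J_1,Y)$ and $(J_2,X\setminus Y)$. The leaves $(\{j\},U_j)$ partition $U$ into sets of equal size. Algorithm~\ref{alg:main} gives the whole procedure.

\begin{algorithm}[htbp]
\caption{$\textsc{TiltedEF1}(z)$}\label{alg:main}
\begin{algorithmic}[1]
\Require $z$ is a tilt with $\gain(z)\ge0$
\State $\sigma\gets\lfloor\gain(z)\rfloor$
\State build the tree for $z$ and $\sigma$, stopping if a call to \textsc{Round} returns a tilt
\If{a tilt $z'$ was returned}
  \State $z\gets z'$; $\sigma\gets2\sigma+1$; go to line 2
\EndIf
\State \textbf{return} the allocation obtained from $(U_1,\dots,U_n)$ by Lemma~\ref{lem:repair}
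\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:main}
Started from a tilt $z_0$ of nonnegative gain, \textsc{TiltedEF1} restarts $O(\log m)$ times and returns a balanced EF1 allocation of cost at most
\[
\frac{w(M)}{n}-\frac{\gain(z_0)}{2}+O(n^3k_0+n^{10}\log K).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:round}, a restart preserves $0\le\sigma\le\gain(z)$. It also doubles $\sigma+1$. Since gains are at most $m^2$, there are $O(\log m)$ restarts. Let $z$ and $\sigma$ be the final values. Then $\sigma\ge\gain(z_0)-1$, and $z^\top Wz\le0$ because $\gain(z)\ge0$.

\emph{The shape of the bundles.} Consider a child $(J',X')$ of a node $(J,X)$, and let $p$ and $Y$ be the input and output of the call at $(J,X)$. Then
\[
\frac{\one_{X'}}{|J'|}=\frac{\one_X}{|J|}\pm\frac{p-c}{|J'|}\pm\frac{\one_Y-p}{|J'|},
\]
with plus signs for the first child and minus signs for the second. The middle term vanishes except at the root. Summing along the path from the root to leaf $j$ gives
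\begin{equation}\label{eq:shape}
\one_{U_j}=\frac{\one_U}{n}+\theta_jz+\xi_j .
\end{equation}
Here $\theta_j$ takes a common value in $(0,1/n]$ on $N_+$ and a common value in $[-1/n,0)$ on $N_-$, and $\xi_j$ is the sum of the terms $\pm(\one_Y-p)/|J'|$. Going up from the leaf to the child of the root, the sizes $|J'|$ satisfy $s_0=1$, $s_1\ge2$ and $s_{l+1}\ge2s_l-1$. Thus $s_l>2^{l-1}$ for $l\ge1$, and $\sum_l1/s_l\le3$. Lemma~\ref{lem:round} now gives
\begin{equation}\label{eq:errors}
|v_i\cdot\xi_j|\le3n\rho_i\quad(i\in N),\qquad |W_t\cdot\xi_j|\le6k_0\quad(t\in T).
\end{equation}

\emph{Fairness.} By \eqref{eq:shape} and \eqref{eq:errors},
\[
v_i(U_j)-v_i(U_i)\le(\theta_j-\theta_i)\,v_i\cdot z+6n\rho_i .
\]
For $i\ge2$, the first term is nonpositive by the choice of the groups. For $i=1$, it is at most $2\rho_1/n\le\rho_1$. So Lemma~\ref{lem:repair} applies, and the output is balanced and EF1.

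\emph{Cost inside $U$.} At an internal node, put $y=\one_Y-c$. Then $\one_Y=\frac as\one_X+y$ and $\one_{X\setminus Y}=\frac bs\one_X-y$. When we expand $q$, the cross terms cancel, and we get
\[
\frac{w(Y)}{a}+\frac{w(X\setminus Y)}{b}=\frac{w(X)}{s}+\Bigl(\frac1a+\frac1b\Bigr)f(\one_Y).
\]
We have $f(p)=0$ at every node other than the root. At the root, $(\frac1a+\frac1b)\min(a,b)^2\ge1$ and $z^\top Wz\le0$, so $(\frac1a+\frac1b)f(p)\le z^\top Wz/(2n^2)$. We sum the identity over the $n-1$ internal nodes, using Lemma~\ref{lem:round}(iii) and $\frac1a+\frac1b\le2$:
\[
\sum_jw(U_j)\le\frac{w(U)}{n}+\frac{z^\top Wz}{2n^2}+\frac\sigma2+2n\Lambda .
\]

\emph{Cost of the reserve.} Whichever set $U_j$ a good $t\in T$ joins, \eqref{eq:shape} and \eqref{eq:errors} show that
\[
W_t\cdot\one_{U_j}\le\frac{W_t\cdot\one_U}{n}+\frac{|W_t\cdot z|}{n}+6k_0 .
\]
The pairs inside $T$ contribute at most $d^2$. Since $w(U)+\sum_{t\in T}W_t\cdot\one_U\le w(M)$, the total cost is at most
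\[
\frac{w(M)}{n}-\gain(z)+\frac\sigma2+2n\Lambda+6dk_0+d^2 .
\]
The claim follows from $\gain(z)\ge\sigma\ge\gain(z_0)-1$ and the values of $d$, $\kappa$ and $\Lambda$.
\end{proof}

We call $K=r+d$, together with the least power of two $k_0\ge8n\kappa$, the \emph{standard parameters}. They satisfy $k_0=O(n^9)$. We verify in Section~\ref{sec:impl} that the algorithm then runs in polynomial time.

\begin{theorem}\label{thm:weighted}
For $n\ge2$ agents with additive valuations and conflict weights in $[0,1]$, a balanced EF1 allocation of cost at most $w(M)/n+O(n^{12}+n^{10}\log m)$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} with the standard parameters and $z_0=0$, noting that $K\le2m$.
\end{proof}

\subsection{Gaining from the Rank}

In the unweighted case, we can choose a better initial tilt. The construction adapts the usual way of turning a matching into a large cut.

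\begin{lemma}\label{lem:ranktilt}
In the unweighted case, a tilt of gain at least $\max\{0,\ r/(32n^2)-3d^2\}$ can be found in polynomial time.
\end{lemma}

\begin{proof}
List the goods of $U$ as $g_1,g_2,\dots$ in nonincreasing order of $v_1$. Let $Z$ have the $|U|-1$ columns $e_{g_i}-e_{g_{i+1}}$. For each $\alpha\in[-1,1]^{|U|-1}$, the vector $\frac12Z\alpha$ is a tilt, because the gaps $v_1(g_i)-v_1(g_{i+1})$ sum to $\rho_1$. The matrix $B=Z^\top WZ$ is integral, and its diagonal entries are $0$ or $-2$. The columns of $Z$ span a subspace of $\R^M$ of codimension $|T|+1\le d$, so $\rank B\ge r-2d$.

Greedily choose a maximal family of disjoint sets $\{i,j\}$ with $B_{ij}\ne0$, where $i=j$ is allowed. Let $\nu$ be the number of sets. They cover at most $2\nu$ indices, and the principal submatrix on the other indices is zero. Hence $\rank B\le4\nu$, and $\nu\ge(r-2d)/4$.

For the $l$-th set, put $\beta_l=e_i$ if it is a singleton $\{i\}$, and $\beta_l=e_i-\sgn(B_{ij})e_j$ if it is a pair $\{i,j\}$. In both cases, $\beta_l^\top B\beta_l\le-2$. For independent uniform signs $\varepsilon_l$, consider the tilt $z=\frac12Z\sum_l\varepsilon_l\beta_l$. We have $\mathbb E[z^\top Wz]\le-\nu/2$. Since $|W_t\cdot Z\beta_l|\le2$, we also have $\mathbb E[(W_t\cdot z)^2]\le\nu$ for every $t\in T$. The inequality $|y|\le y^2/(8nd)+2nd$ gives
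\[
\gain(z)\ge-\frac{z^\top Wz}{2n^2}-\sum_{t\in T}\Bigl(\frac{(W_t\cdot z)^2}{8n^2d}+2d\Bigr).
\]
The right side is a quadratic polynomial in the signs, and its expectation is at least
\[
\frac{\nu}{4n^2}-\frac{\nu}{8n^2}-2d^2\ge\frac{r}{32n^2}-3d^2 .
\]
The method of conditional expectations finds signs that attain this value. If the resulting gain is negative, we return the zero tilt instead.
\end{proof}

\begin{theorem}\label{thm:main}
For $n\ge2$ agents with additive valuations and any conflict graph, we can compute in polynomial time a balanced EF1 allocation with at most
\[
\frac{|E|}{n}-\frac{r}{128n^2}+O(n^{12})
\]
violations, where $r$ is the rank of the adjacency matrix.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} with the standard parameters and the tilt of Lemma~\ref{lem:ranktilt}. For an absolute constant $C_0\ge1$, the number of violations is at most
\[
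\frac{|E|}{n}-\frac{r}{64n^2}+O(n^{12})+C_0n^{10}\log(r+d).
\]
We have $\log y\le\log y_0+2y/y_0$ for all $y,y_0>0$. Taking $y_0=256C_0n^{12}$ bounds the last term by $(r+d)/(128n^2)+O(n^{10}\log n)$, which proves the theorem.
\end{proof}

Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:rank} gives the exact bound for graphs of large rank.

\begin{corollary}\label{cor:exact}
There is an absolute constant $C$ such that, for additive valuations, a balanced EF1 allocation with at most $|E|/n$ violations can be computed in polynomial time whenever $r\ge Cn^{14}$. This condition holds if $G$ has at least $2^{Cn^{14}}$ distinct neighborhoods, or if $G$ has maximum degree $\Delta\ge1$ and at least $Cn^{14}\Delta^2$ edges.
\end{corollary}

\begin{corollary}\label{cor:finite}
Fix $n$. If the $|E|/n$ conjecture holds for all instances with $n$ agents and at most $n\cdot2^{Cn^{14}}$ goods, then it holds for all instances with $n$ agents.
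\end{corollary}

\begin{proof}
We use induction on $m$, and consider an instance with $m>n\cdot2^{Cn^{14}}$. If $r\ge Cn^{14}$, then Corollary~\ref{cor:exact} applies. Otherwise, by Proposition~\ref{prop:rank}, some $n$ goods have the same neighborhood $S$. These goods are pairwise non-adjacent. Remove them, apply the induction hypothesis, and put them back in one ordinary round. By Lemma~\ref{lem:settled}, the allocation remains EF1. Each bundle receives exactly one of the $n$ goods, so exactly $|S|$ of the $n|S|$ restored edges are violated.
\end{proof}

\subsection{Implementation}\label{sec:impl}

\paragraph{Polynomial time.}
With the standard parameters, there are $O(n\log m)$ calls to \textsc{Round}, and each makes at most $m$ moves. The directions come from solving linear systems or from Lemma~\ref{lem:step}.

It remains to bound the sizes of the numbers. Each direction and each new tilt is computed in polynomial time from the input, a set of goods, and the integer $\sigma\le m^2$. In particular, it does not depend on the numerical values of $x$ or of earlier tilts, so it has polynomial size. Scale each direction $h$ to an integer vector. A move has step length $-x_g/h_g$ or $(1-x_g)/h_g$ for some $g$, so it multiplies a common denominator of $x$ by at most $\|h\|_\infty$. Hence $x$ has polynomial size throughout.

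\paragraph{Linear time for constant $n$.}
When $n$ is constant, we can afford to skip Stage 2 entirely.

\begin{theorem}\label{thm:linear}
For any constant $n\ge2$, additive valuations, and any conflict graph, a balanced EF1 allocation with at most $|E|/n+2^{O(n^3)}=|E|/n+O(1)$ violations can be computed in $O(m+|E|)$ time, counting each arithmetic operation as one step.
\end{theorem}

\begin{proof}
Use $K=k_0=4^d$ and $z_0=0$. This choice is valid by Lemma~\ref{lem:threshold} and because $4^d\ge8n\kappa$. Proposition~\ref{prop:main} gives the bound on the violations. Stage 2 is never entered, so there are no restarts and only $n-1$ calls to \textsc{Round}. The reserve is found by $O(1)$ scans of the goods. Once the values $v_i(U_j)$ are known, Lemma~\ref{lem:repair} takes $O(1)$ steps.

In a call to \textsc{Round}, we keep a buffer of $\min\{K,|F|\}$ fractional goods and move only these goods. A good leaves the buffer when its coordinate becomes integral, and an untouched fractional good replaces it if one exists. Let $\bar x$ agree with $p$ on the buffer and with $x$ elsewhere. We maintain the vector $y=W(\bar x-c)$, which is initially zero because $p=c$. When a good enters the buffer, we scan its adjacency list to find its neighbors in the buffer and in $T$. When it leaves, we scan the list again to update $y$. These scans take $O(m+|E|)$ time in total.

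The buffer and $T$ have constant size, so each direction $h$ is found in $O(1)$ steps. Moreover,
\[
f(x+\theta h)-f(x)=\theta\bigl(h\cdot y+h^\top W(x-\bar x)\bigr)+\theta^2q(h),
\]
and this expression involves only the goods in the buffer. Hence each of the at most $m$ moves takes $O(1)$ steps.
\end{proof}

\section{Conclusion}

We showed that, for additive valuations, EF1 can be achieved with a number of violations that exceeds $|E|/n$ by at most a polynomial in $n$. The excess disappears once the conflict graph has rank at least $Cn^{14}$. We have not optimized the exponents or the constants, so the bounds are informative only for graphs that are large compared with $n$.

Two questions remain. The first is the $|E|/n$ conjecture for the finitely many graphs per $n$ that Corollary~\ref{cor:finite} leaves open. This seems to need another idea, since on a small instance our reserve contains all the goods. The second is whether the term $\log m$ in Theorem~\ref{thm:weighted} can be removed.

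\begin{thebibliography}{99}

\bibitem{AS04} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization}, 8, 2004.

\bibitem{BF81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.

\bibitem{BB18} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.

\bibitem{Bud11} E.~Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119, 2011.

\bibitem{CFJK13} Z.~Charles, M.~Farber, C.~R.~Johnson, and L.~Kennedy-Shaffer. Nonpositive eigenvalues of the adjacency matrix and lower bounds for Laplacian eigenvalues. \emph{Discrete Mathematics}, 313, 2013.

\bibitem{CKM23} N.~Chiarelli, M.~Krnc, M.~Milani\v{c}, U.~Pferschy, N.~Piva\v{c}, and J.~Schauer. Fair allocation of indivisible items with conflict graphs. \emph{Algorithmica}, 85, 2023.

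\bibitem{CLM15} M.~B.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015. arXiv:1408.5099.

\bibitem{CMM17} M.~B.~Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}, 2017. arXiv:1511.07263.

\bibitem{DS03} B.~Doerr and A.~Srivastav. Multicolour discrepancies. \emph{Combinatorics, Probability and Computing}, 12, 2003.

\bibitem{DI26} M.~Dupr\'e la Tour and A.~Igarashi. Computing EF1 allocations with few value queries. arXiv:2611.22376, 2026.

\bibitem{Edw73} C.~S.~Edwards. Some extremal properties of bipartite subgraphs. \emph{Canadian Journal of Mathematics}, 25, 1973.

\bibitem{EGI26} S.~Equbal, R.~Gurjar, A.~Igarashi, Y.~Kumar, P.~Manurangsi, S.~Nath, R.~Saxena, R.~Vaish, and H.~Yoneda. Fair allocation under conflict constraints. arXiv:2605.09930, 2026.

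\bibitem{ES35} P.~Erd\H{o}s and G.~Szekeres. A combinatorial problem in geometry. \emph{Compositio Mathematica}, 2, 1935.

\bibitem{Hav26} I.~Haviv. Fair allocation under conflict constraints via strong colorability. arXiv:2607.01059, 2026.

\bibitem{HH22} H.~Hummel and M.~L.~Hetland. Fair allocation of conflicting items. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem{LMMS04} R.~J.~Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem{MS22} P.~Manurangsi and W.~Suksompong. Almost envy-freeness for groups: improved bounds via discrepancy theory. \emph{Theoretical Computer Science}, 930, 2022.

\bibitem{MS26} E.~Markakis and M.~Samaris. Leveraging matchings in constrained fair division with a conflict graph. arXiv:2606.13083, 2026.

\bibitem{YY26} H.~Yoneda and M.~Yoneda. Fair division with soft conflicts. arXiv:2602.20929, 2026.

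\end{thebibliography}

\end{document}
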